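# NETWORK DIAGNOSIS WITH PENALIZATION: TWO-SETS CUT-UNCUT IS QUASI-POLYNOMIAL FOR A FIXED NUMBER OF TERMINALS AND POLYNOMIALLY BOUNDED PENALTIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Network diagnosis is a standard illustration of abduction with penalization. Some machines are seen to reach each other, others are not, and a cheapest set of failures explaining this is sought.

We study link failures in undirected networks under a fixed number of observations. The central case is Two-Sets Cut-Uncut: separate two sets of terminals by a minimum cut while keeping each set connected. We give a deterministic exact algorithm for arbitrary graphs and any fixed number of terminals on both sides. It takes quasi-polynomial time when the penalties are polynomially bounded integers, and it yields a quasi-polynomial approximation scheme for arbitrary penalties. It follows that, for polynomially bounded penalties, every fixed pattern of observations is either solvable in quasi-polynomial time or NP-hard, according to a simple criterion.

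## 1 Introduction

Abduction looks for hypotheses that account for given observations. Ianni, Leone, Perri and Scarcello [11, 15] attach a penalty to each hypothesis of a logic program and prefer the explanations of least total penalty. They show that reasoning about such explanations is $\Delta_2^P$-complete in general. This leaves open the cost of the tasks that motivate the formalism.

Their first example is the diagnosis of a computer network from observations about reachability. If the failures are those of machines, one positive and one negative observation already give an NP-hard problem [8]. Much less is known when links fail.

For instance, suppose that $a$ reaches $b$ and $c$ reaches $d$, but $a$ does not reach $c$. Deciding whether any explanation exists is the two disjoint paths problem. A cheapest explanation is a minimum cut between two disjoint paths, minimized over the choice of the paths.

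With arbitrary sets of terminals in place of $\{a,b\}$ and $\{c,d\}$, this is the *Two-Sets Cut-Uncut* problem of Bentert, Drange, Fomin, Golovach and Korhonen [2]; see also [4]. Taking the number of terminals as parameter, they give a randomized fixed-parameter algorithm for unweighted planar graphs and prove W[1]-hardness for general graphs. This does not decide whether the problem is NP-hard for some fixed number of terminals. Duan and Xu [8] raised that question for three terminals, where Duan [7] has obtained an $O(\log n)$-approximation. It is also raised in [2, 3] for Network Diversion, which reduces to the case of four terminals.

We prove that for every fixed number of terminals, divided in any way between the two sides, an optimal solution can be computed deterministically in time $2^{(\log W)^{O(1)}}$. Here $W$ is the sum of the positive integer penalties. So no fixed number of terminals makes the problem strongly NP-hard, unless NP has quasi-polynomial time algorithms. We also show that every fixed pattern of observations not covered by this algorithm is NP-hard with unit penalties.

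The difficulty is that the two sides compete for the same vertices. Our algorithm searches for a separator of the graph on which the optimal solution has a short description. Each failed attempt produces a cheap connected set that touches most of the long, thin parts of the solution. A weighted rerouting theorem shows that logarithmically many such sets would give a better solution.

The proof uses Räcke's trees [16, 1], the unique linkage theorem [17, 12] and the grid theorem [18]. It also borrows sampling and doubling from Clarkson [5], binary labelling of cuts from Li and Panigrahi [13], ball carving from Linial and Saks [14], and minimization of a linkage against a family of disjoint paths as in [10].

## 2 Preliminaries on Logic Programming and Graphs

### 2.1 Abduction with penalization

A *problem of abduction with penalization* (PAP) consists of hypotheses with positive penalties, a logic program, and a set of ground literals called observations [11]. A set of hypotheses is an *explanation* if, after adding it to the program, some stable model satisfies the observations. It is *optimal* if the sum of its penalties is least. A hypothesis is *relevant* if it belongs to some optimal explanation, and *necessary* if it belongs to all of them.

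### 2.2 Graphs

Let $G=(V,E)$ be an undirected graph with $n$ vertices and positive edge weights $w$. We write $w(X,Y)$ for the weight of the edges between disjoint sets $X$ and $Y$, $\partial X$ for the set of edges leaving $X$, and $d(X)=w(\partial X)$. The function $d$ is submodular. A vertex set is *connected* if it induces a connected subgraph. We often identify a walk with its vertex set.

The *load* of an edge of a spanning tree is the weight of its fundamental cut. The following is Räcke's theorem [16] in the spanning-tree form of Andersen and Feige [1], using the trees of [9].

**Proposition 2.1** *For a connected graph one can compute a list of spanning trees with the following property, where $\alpha=O(\log^3 n)$. For each $F\subseteq E$, some tree in the list has total load at most $\alpha w(F)$ on its edges in $F$. The computation is deterministic, and polynomial in the input size and the ratio of the largest to the smallest weight.*

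A *linkage* is a set of vertex-disjoint paths, possibly trivial. Two linkages are *equivalent* if their paths have the same pairs of ends.

**Proposition 2.2** (Unique linkage [17, 12]) *For each $k$ there is $u$ such that, in a graph of treewidth greater than $u$, every linkage with at most $k$ paths is equivalent to one that misses a vertex.*

A probability measure $\mu$ on the vertices of a graph $H$ is *$K$-linked* if, whenever $|X|\le K$, some component of $H-X$ has measure greater than $1/2$. We call that component *heavy*. The heavy components define a tangle of order $\lfloor K/3\rfloor$, so the grid theorem for tangles [18] gives the following.

**Proposition 2.3** *For all $r\ge N$ there is $K\ge N$ with this property. If $\mu$ is $K$-linked, then $H$ contains a subgraph of maximum degree $3$, a* wall*, formed by $r$ disjoint paths (rows) and $r$ disjoint paths (columns). Every row meets every column. Whenever $|X|<N$, every row or column avoiding $X$ lies in the heavy component of $H-X$.*

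## 3 A Model of Network Diagnosis

**Definition 3.1** The *diagnosis PAP* of a network $G$ has a hypothesis $down(e)$ of penalty $w(e)$ for each edge $e$. Its program contains the facts $node(x)$ for each vertex, the facts $link(e,x,y)$ and $link(e,y,x)$ for each edge $e=xy$, and the rules

$$reaches(X,X)\leftarrow node(X)$$
$$reaches(X,Z)\leftarrow reaches(X,Y),\ link(E,Y,Z),\ \neg down(E).$$

The observations are literals $reaches(x,y)$ and $\neg reaches(x,y)$. ∎

An explanation is thus a set of edges whose deletion produces the observed reachabilities. Components can be treated separately, so we assume that $G$ is connected.

**Definition 3.2** A *pattern* is a finite set of observations with variables in place of machines. An instance is a network together with a substitution of machines, not necessarily distinct, for the variables.

The *conflict graph* has the variables as vertices and the negative observations as edges, after the two variables of each positive observation have been identified. The pattern is *two-sided* if every loop-free graph obtained from its conflict graph by identifying vertices is bipartite. ∎

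Two-sided patterns will be reduced to the next problem.

**Definition 3.3** An instance of *$k$-Colored Cut* is a connected weighted graph with at most $k$ *demands* $(x,y,i)$, where $i\in\{0,1\}$ and possibly $x=y$. The vertices occurring in demands are *terminals*. A coloring of $V$ by $0$ and $1$ is *feasible* if, for each demand $(x,y,i)$, some $x$–$y$ path has all its vertices colored $i$. The goal is a feasible coloring whose bichromatic edges have least weight. ∎

## 4 A Tool: Rerouting a Linkage

Proposition 2.2 frees some vertex, but gives no control over its value. We need to free a fixed fraction of a given measure.

**Theorem 4.1** (Rerouting) *For each $k$ there are $K$ and $\delta\in(0,1)$ such that, if $\mu$ is $K$-linked in $H$, every linkage with at most $k$ paths is equivalent to one that misses a set of measure at least $\delta$.*

**Proof.** Take $u$ from Proposition 2.2. Define $n_0=1$ and $n_h=k(n_{h-1}+2)$, and put

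$$c=4u+2,\qquad N=32c\,n_{64c},\qquad \gamma=\frac1{2(N+k+1)},\qquad \delta=\frac\gamma8 .$$

Take $K$ and a wall from Proposition 2.3 with $r=12N(u+2)$. Call its rows and columns *lines*. Suppose that every linkage equivalent to the given one misses measure less than $\delta$.

(Step 1: a free connected set). We find an equivalent linkage $L$ and a connected set $F$, disjoint from $L$, that meets at least $2N$ lines.

If the given linkage avoids the wall, let $F$ be the wall. Otherwise the union of the linkage and the wall has maximum degree at most $5$. In this union, extend the paths to disjoint trees covering the wall, and root each tree at an end of its path. Repeatedly detach a lowest subtree that meets at least $2N$ lines. This partitions the trees into connected parts, each meeting at most $12N$ lines. Every part without a root meets at least $2N$ lines.

Contract the parts. The linkage survives. The images of the sets "row $\cup$ column" are connected and pairwise intersect. A set hitting all of them meets all rows or all columns, so it has at least $r/(12N)$ elements. Hence the treewidth exceeds $u$. By Proposition 2.2, an equivalent linkage misses a part $F$, which contains no root. Expanding the parts gives $L$.

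(Step 2: paths that carry measure). Cut each path of $L$ greedily into *arcs* of measure at least $\gamma$, leaving a remainder of measure less than $\gamma$. Each arc has an end, its *head*, without which its measure is less than $\gamma$.

There are $N$ disjoint paths from $F$ to the heads. Otherwise a set $X$ with $|X|<N$ meets all such paths. Some line meeting $F$ avoids $X$, so the heavy component of $H-X$ meets $F$ and contains no head. Every arc meeting that component therefore meets $X$. The component has measure less than $N\gamma+k\gamma+\delta\le1/2$, a contradiction.

Let each of the $N$ paths start just after its last vertex in $F$. Scale $\mu$ down on the $N$ arcs whose heads are reached, so that each has weight exactly $\gamma$.

Now grow initial segments of the $N$ paths, starting from empty ones. From a vertex $x$ of a chosen arc, walk toward the head, beginning with $x$ itself. The first segment met, if any, *claims* $x$. While some incomplete segment claims weight less than $\gamma$, extend it by one vertex. This adds at most $\gamma$ to its claim and increases no other claim. So all claims stay below $2\gamma$.

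At the end, each segment either claims at least $\gamma$ or contains its head, in which case that whole arc is claimed. The total claim is therefore at least $N\gamma/2$. Contract each claimed vertex along its arc onto the first segment vertex met, and move its weight there. Contract $F$ to a vertex.

We obtain a *system*, that is, a graph formed by:

- a linkage $L$ with at most $k$ paths;
- a family $B$ of at most $N$ disjoint paths with weighted vertices, each path weighing at most $2\gamma$ and all together at least $N\gamma/2$;
- a further vertex $F$, adjacent to the first vertex of each path of $B$;

in which every linkage equivalent to $L$ misses weight less than $\delta$. We show that no system exists.

(Step 3: short paths). Take a system with the fewest edges. Contracting an edge of $B$ that lies in $L$, or has an end outside $L$, gives another system. So there is no such edge.

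The subgraph induced by $V(L)$ has treewidth at most $u$. Otherwise Proposition 2.2 gives an equivalent linkage omitting an edge of $L$, and hence a smaller system.

Cut each path of $L$ greedily into *blocks* that meet exactly $c$ paths of $B$, with a last block possibly meeting fewer. The incidence graph of blocks and paths of $B$ has treewidth at most $2u+1$: in each bag, replace every vertex by the at most two objects containing it. A graph of treewidth $t$ has at most $t$ times as many edges as vertices. So the number $q$ of full blocks satisfies $cq\le(2u+1)(q+N)$, that is, $q\le N$. There are at most $N+k\le2N$ blocks.

Call a block *rich* if it weighs at least $\delta$. The rich blocks weigh at least $N\gamma/2-\delta-2N\delta\ge N\gamma/8$ in total. Contract all blocks. A set $X$ of blocks meets at most $c|X|$ paths of $B$. If it meets all paths from $F$ to rich blocks, then $2\gamma c|X|\ge N\gamma/8$.

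By Menger's theorem there are $N/(16c)$ disjoint paths from neighbors of $F$ to rich blocks. At least half of them, hence $n_{64c}$ of them, have at most $64c$ vertices.

(Step 4: sliding). Suppose that a connected set $F$ avoids a linkage with at most $k$ paths. Suppose also that $n_h$ disjoint paths, each with at most $h\ge1$ vertices, lead from neighbors of $F$ to rich vertices. We show by induction on $h$ that an equivalent linkage misses a rich vertex. This gives the desired contradiction.

We may assume that the rich ends lie on the linkage. Consider the first linkage vertex on each of the $n_h$ paths. At least $n_{h-1}+2$ of these vertices lie on one path $P$ of the linkage. Reroute $P$ between the two outermost ones, through $F$ and the two initial segments.

This frees a subpath $F'$ of $P$ containing $n_{h-1}$ of the first vertices. If one of them is rich we are done, as always happens when $h=1$. Otherwise apply the induction hypothesis to $F'$ and the portions of those paths after their first linkage vertices. ∎

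## 5 Computational Complexity

Fix $k$ and a feasible instance of $k$-Colored Cut with integer weights. We may assume that both colors are demanded. Add $2^{-i}$ to the weight of the $i$-th edge. Distinct edge sets now have distinct weights, and an optimum for the new weights is an optimum for the old ones.

Let $W\ge n$ bound the total weight. Let $S,T$ be the color classes of the unique optimum, and put $C=d(S)$. We call its colors *true*. Statements about $S$ also apply to $T$.

Take $K,\delta$ from Theorem 4.1 for $8k$ paths, and put $\eta=\delta/(10k)$. *Polylogarithmic* means $O((\log W)^c)$, where $c$ is absolute and the hidden factor depends on $k$. The objects of Section 5.1, apart from routes, are used only in the analysis.

### 5.1 Preliminaries on Optimal Solutions

Apply Proposition 2.1 to $G$. A *route* is a single edge or a path in one of the trees. There are $W^{O(1)}$ routes, and subpaths of routes are routes.

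**Lemma 5.1** *Let $\varphi:U\to\mathbb Z$ vary by at most $1$ on each route contained in $U\subseteq V$. Let $\kappa_i$ be the least weight of an edge set separating $\{\varphi\le2i\}$ from $\{\varphi\ge2i+2\}$ in $G[U]$. Then $\sum_i\kappa_i\le\alpha d(U)$.*

**Proof.** Take the tree for $F=\partial U$ and delete its edges in $F$. The resulting components partition $U$ into parts. An edge between two parts belongs to the fundamental cut of a deleted edge. So such edges weigh at most $\alpha d(U)$ in total.

Let $\varphi'(v)$ be the minimum of $\varphi$ on the part of $v$. Then $\varphi-1\le\varphi'\le\varphi$. Along an edge, $\varphi'$ changes by at most $2$, and only between parts. The cuts of $G[U]$ defined by $\{\varphi'\le2i\}$ are therefore edge-disjoint, and the $i$-th one separates the required sets. ∎

In each component $Q$ of $G[S]$ or $G[T]$ containing terminals, fix a terminal $s$. Let $h(v)$ be the least number of routes forming an $s$–$v$ walk in $Q$. For each other terminal $s'\in Q$, fix an $s$–$s'$ walk in $Q$ of $h(s')$ routes, called a *guide*. There are at most $2k$ guides.

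Consider one guide, and let $v_i$ be its vertex after $2i$ routes. For $0\le 2i\le h(s')-2$, take the minimum cut of $G[Q]$ between $\{h\le2i\}$ and the component of $s'$ in $\{h\ge2i+2\}$. Both sets are connected, so the sides $Q_i^-\ni s$ and $Q_i^+\ni s'$ are connected.

The set $Q_{i+1}^+$ lies in the component just used. Hence the sets $Q_i^+$ decrease with $i$. The guide lies in $Q_i^-$ up to $v_i$, and in $Q_i^+$ from $v_{i+1}$ on. Put

$$c_i=w(Q_i^-,Q_i^+),\qquad x_i=w(Q_i^-,V\setminus Q),\qquad U_{ij}=Q_i^+\cap Q_j^-\quad(i<j).$$

**Lemma 5.2** *There is a polylogarithmic $\ell$ such that any $\ell$ consecutive indices contain $a<b$ with $c_a+c_b\le\eta(x_b-x_a)$.*

**Proof.** Let $i<l<j$, and take a path between the two sets defining the $l$-th cut. Consider its last vertex with $h=2l$ and the next one with $h=2l+2$. The subpath between them lies in $Q_{l-1}^+\cap Q_{l+1}^-\subseteq U_{ij}$. Lemma 5.1 for $h$ on $U_{ij}$ thus gives

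$$\sum_{i<l<j}c_l\le\alpha(c_i+c_j+x_j-x_i).$$

If no suitable pair exists, the right side is at most $(2\alpha/\eta)(c_i+c_j)$. Widen an interval around the middle index by one on both sides. Its sum of values $c_l$ grows by a factor of at least $1+\eta/(2\alpha)$. Since the sum lies between $1$ and $nW$, this can happen only polylogarithmically often. ∎

Divide the indices into consecutive groups of $\ell$, and choose such a pair in each full group. Discard the at most $2k$ pairs for which $U_{ab}$ contains a terminal. The remaining sets $U_{ab}$ are the *stations* of the guide.

The *mark* of a station is the occurrence of $v_{a+1}\in U_{ab}$ on the guide. A subwalk with no mark in its interior consists of $O(k\ell)$ routes. A *crossing* of a station is a path inside it from a neighbor of $Q_a^-$ to a neighbor of $Q_b^+$.

**Lemma 5.3** *A station $U=U_{ab}\subseteq S$ is connected, and no edge joins $Q_a^-$ to $Q_b^+$. If $Y\subseteq S$ contains a crossing of $U$, then $d(Y)\ge d(U)/2$.*

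**Proof.** Since $Q_b^-$ and $Q_a^+$ are connected, every component of $U$ has neighbors in both $Q_a^-$ and $Q_b^+$. Since $x_b-x_a>c_a+c_b$, some component sends more weight to $T$ than to the rest of $S$. Recoloring it lowers the cost. The result would be feasible if there were a second component, or an edge from $Q_a^-$ to $Q_b^+$.

The color class $(S\setminus U)\cup Y$ gives a feasible coloring. Hence $C\le C-(1-\eta)(x_b-x_a)+d(Y)$. Finally, $d(U)\le(1+\eta)(x_b-x_a)$ and $\eta\le1/3$. ∎

Let the stations of the guide start at $a_1<\dots<a_t$. Its *pieces* are the sets $Q_{a_j}^+\setminus Q_{a_{j+1}}^+$ for $j<t$, and $Q_{a_t}^+$. Each piece contains one station and inherits its mark. The *mass* of a piece $R$, and of its mark, is $w(R,V\setminus Q)$. Note that $c_{a_j}$ is at most $\eta$ times the mass of the $j$-th piece.

A union of consecutive pieces, starting with the $j$-th, is connected. Indeed, each of its components has a neighbor in $Q_{a_j}^-$, and so meets the $j$-th station.

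For $X\subseteq S$ put $f(X)=\min\{d(Y):X\subseteq Y\subseteq S\}$, and let $\mathrm{cl}(X)$ be the unique minimizer. By submodularity of $d$, the function $f$ is monotone and submodular, and $\mathrm{cl}$ is monotone. If $I=\mathrm{cl}(X)$ and $D\subseteq S\setminus I$, then $d(I\cup D)\ge d(I)$, that is,

$$w(D,I)\le w\bigl(D,V\setminus(I\cup D)\bigr).\tag{1}$$

**Lemma 5.4** *Let $U\subseteq S$ and $r>0$ satisfy $d(U)\le72r$. Let $\mathcal A$ be a family of subsets $A\subseteq U$ with $f(A)\ge r$. Then the closure of a union of $O(\log(2+|\mathcal A|))$ members meets every member.*

**Proof.** Suppose that each of $A_1,\dots,A_t\in\mathcal A$ avoids the closure of the union of the others. For each of $\lceil\log_2(t+1)\rceil$ binary positions, take the closure of the union of those $A_j$ whose index has a $1$ there. Each closure has boundary weight at most $72r$.

The sets $A_j$ lie in distinct cells of the common refinement of these closures. Each such cell is contained in $S$, so its boundary weighs at least $r$. Hence $t\le144\lceil\log_2(t+1)\rceil$, and $t$ is at most an absolute constant $t_0$.

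Draw $2t_0$ members independently and uniformly. At most $t_0$ of them avoid the closure of the other draws. By symmetry, the first $2t_0-1$ draws have a closure meeting at least half of $\mathcal A$ in expectation. Fix such draws and repeat on the members not yet met. ∎

**Lemma 5.5** (Blocking) *Each station $U\subseteq S$ contains a union $X$ of polylogarithmically many routes such that $\mathrm{cl}(X)$ meets every crossing.*

**Proof.** Put $r_0=d(U)/2$. For $v\in U$, let $\rho(v)$ be the least value of $f$ on a path in $U$ from a neighbor of $Q_a^-$ to $v$. By submodularity, a path $\pi\subseteq U$ from $v'$ to $v$ satisfies

$$\rho(v)\le\rho(v')-f(\{v'\})+f(\pi).$$

Give $v$ the interval $[\rho(v)-f(\{v\}),\rho(v)]$. Adjacent vertices then have intersecting intervals. Points in the intervals of the two ends of a path $\pi$ differ by at most $f(\pi)$. By Lemma 5.3, the intervals along any crossing cover $[0,r_0]$.

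Place weight $w(\{v\},V\setminus U)$ at the point $\rho(v)$, for a total of $2r_0$. There is $z\in[0,r_0]$ such that every interval $(z-r,z+r)$ carries weight at most $8r$. Otherwise, as in the Hardy–Littlewood argument, cover $[0,r_0]$ by finitely many violating intervals with no point in three of them. Their weights sum to more than $4r_0$, which is impossible.

For $r=r_0,r_0/2,\dots$ we construct $X_r,U_r\subseteq U$ such that $d(U_r)\le36r$ and

$(*)$ every vertex whose interval meets $[z-r,z+r]$ lies in $U_r\cup\mathrm{cl}(X_r)$.

Start with $U_{r_0}=U$ and $X_{r_0}=\emptyset$. Once $36r<1$, the set $U_r$ is empty, and $X_r$ proves the lemma.

For the step from $r$ to $r/2$, put $L=2\lceil72\alpha\rceil$. Apply Lemma 5.4 to the walks in $U_r$ that consist of at most $L$ routes and have $f\ge r/2$. We get a union $X'$ of $O(L^2\log W)$ routes whose closure meets them all. The set $U'=U_r\setminus\mathrm{cl}(X')$ has $d(U')\le72r$.

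Call a vertex of $U'$ *inner* if its interval meets $[z-r/2,z+r/2]$, and *outer* if its interval is not contained in $(z-r,z+r)$. A walk in $U'$ from an inner to an outer vertex has $f\ge r/2$, so it needs more than $L$ routes.

Apply Lemma 5.1 in $U'$ to the number of routes needed from the inner vertices, truncated at $L$. One of the first $L/2$ cuts weighs at most $r$. So some $D\subseteq U'$ contains all inner vertices and no outer ones, and has $w(D,U'\setminus D)\le r$.

Put $X_{r/2}=X_r\cup X'$, $I=\mathrm{cl}(X_{r/2})$ and $U_{r/2}=D\setminus I$. Then $(*)$ holds for $r/2$. The edges from $U_{r/2}$ to $V\setminus U$ weigh at most $8r$. By $(*)$ for $r$, every neighbor of $U_{r/2}$ in $U\setminus I$ lies in $U'$. So the edges from $U_{r/2}$ to $V\setminus(I\cup U_{r/2})$ weigh at most $9r$. By (1), $d(U_{r/2})\le18r$. There are $O(\log W)$ steps. ∎

### 5.2 Decomposition Results

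**Definition 5.6** Let $Z$ be a set of non-terminal vertices. A *task* is a subwalk of a guide with ends outside $Z$ and nonempty interior inside $Z$. The set $Z$, with at most $p$ tasks, is a *$p$-region* if:

1. the ends of the tasks lie in at most $p$ connected sets, called *portals*, each disjoint from $Z$ and of one true color;
2. every coloring that is true outside $Z$, and joins the ends of each task by a monochromatic path, is feasible.

A task *owns* the marks in its interior, and their pieces. The *mass* $\Omega$ of the region is the total mass owned. ∎

If too many tasks satisfy conditions 1 and 2, regard them as edges between portals and keep a spanning forest. The result is a $p$-region.

An object has a *short description* if a fixed algorithm computes it, in time $(pW)^{O(1)}$, from $G$, $Z$, the true colors of the neighbors of $Z$, and a string of length $p$ times a polylogarithmic factor.

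Suppose that a task owns at least three marks. Its *middle* is its subwalk from the second mark to the last but one. Its *zone* is the set $U_{ab}$ extending from the start of its first station to the end of its last station. Other tasks have no middle or zone.

The *fringe* consists of all portions of tasks outside the middles. It is a union of $O(pk\ell)$ routes. Let $M_S$ and $M_T$ be the unions of the zones in $S$ and in $T$. The inequality defining stations gives

$$d(M_S)+d(M_T)\le2\Omega.\tag{2}$$

**Lemma 5.7** (Default coloring) *For a $p$-region there is a coloring $(S_0,V\setminus S_0)$ that is true outside $Z$ and has a short description on $Z$, such that $\Delta=S\mathbin\triangle S_0$ satisfies $\Delta\subseteq M_S\cup M_T$ and $d(\Delta)\le2\Omega$.*

**Proof.** Let $X$ consist of $V\setminus Z$, the fringe, and the sets of Lemma 5.5 for the first and last station of each zone. Take the cheapest coloring that is true on $X$. On $Z$ it is computed by one minimum cut, once the routes and their colors are given.

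Let $I=\mathrm{cl}(X\cap S)$. We have $d(S_0\cap I)\ge d(I)$, hence $d(S_0\cup I)\le d(S_0)$. By uniqueness, $I\subseteq S_0$.

Let $D$ be a component of $G[S\setminus I]$. By (1), recoloring $D$ in the optimum does not increase the cost. If $D$ met no middle, it would meet no task, and condition 2 would give a second optimum. So $D$ meets a middle. That middle lies between two stations whose crossings all meet $I$. Hence $D$ lies in the zone.

Together with the same argument for $T$, this gives $\Delta\subseteq M_S\cup M_T$. The edges in $\partial S\setminus\partial S_0$ are incident with $\Delta$, so they weigh at most $\Omega$. The edges in $\partial S_0\setminus\partial S$ weigh no more, since $d(S_0)\le d(S)$. These two sets make up $\partial\Delta$. ∎

**Lemma 5.8** *Given a metric $D$ on $V$ and $\beta>0$, put $\beta'=\beta/(4\log_2n+1)$. One can compute in polynomial time $O(\log^2n)$ sets such that, whenever $D(u,v)>\beta$, one of them, $A$, has $u\in A$ and $D(A,v)>\beta'$.*

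**Proof.** Work in phases, each starting with all vertices not yet clustered. Among the remaining vertices of the phase, grow a ball in steps of $2\beta'$ until a step at most doubles its size. Make the smaller ball a cluster, remove the larger one, and repeat.

Each phase clusters at least half of its vertices. Its clusters have diameter at most $4\beta'\log_2n$ and are more than $2\beta'$ apart. Number them. For each binary position and digit, output the union of the clusters whose numbers have that digit there.

In the phase that clusters $u$, the vertex $v$ is within $\beta'$ of at most one cluster, and this is not the cluster of $u$. Some position distinguishes the two. ∎

In the next lemma it is essential that $q$ does not depend on $p$.

**Lemma 5.9** (Separation) *There is a polylogarithmic $q$ with the following property. Every $p$-region $Z$ of mass $\Omega>0$ contains a set $\Sigma$ that has, together with its true colors, a short description. The components of $G[Z\setminus\Sigma]$ can be given at most $p+q$ tasks in total, so that each becomes a $(p+q)$-region of mass at most $(1-1/q)\Omega$.*

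**Proof.** All marks below are owned marks. It suffices to find $\Sigma$ such that:

(a) the ends of the tasks, and their vertices in $\Sigma$, lie in at most $p+q$ connected sets, each of one true color and disjoint from $Z\setminus\Sigma$;

(b) the marks in any component of $G[Z\setminus\Sigma]$ have mass at most $(1-1/q)\Omega$.

Indeed, split the tasks at their vertices in $\Sigma$, discard single edges, and keep a spanning forest on the sets in (a). Give each remaining task to the component containing its interior. Condition 2 is inherited, because the true colors satisfy the tasks of the other components.

Put $\theta=1/(16kK)$. If a mark has mass greater than $\theta\Omega$, let $\Sigma$ be its vertex. From now on, assume that there is no such mark. Put

$$g=1/\theta+2k,\qquad J=K(\lfloor\log_2(gn)\rfloor+1)+1.$$

Let $\beta$ be the largest power of two, possibly fractional, with $Jg\beta\le\eta\Omega$.

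(The process). Maintain numbers $y(v)$, initially $\beta/n$, and perform up to $J$ rounds.

In each round, add to $G$ a root joined to each $v$ by an edge of weight $y(v)$. Let $F$ consist of the root edges and $\partial\Delta\cup\partial M_S\cup\partial M_T$. Choose a spanning tree for $F$ by Proposition 2.1.

For $a\in V$, let $V_a$ consist of $a$ and its descendants. This set is connected in $G$. Its *price* is $d(V_a)+y(V_a)$, which is the load of the edge above $a$.

A *chain* from $u$ to $v$ is a nonempty sequence of sets $V_a$, the first containing $u$ and the last containing $v$, in which consecutive sets intersect or are adjacent. For $u\ne v$, let $D(u,v)$ be the least total price of a chain. With $D(v,v)=0$, this is a metric.

If no ball of radius $\beta$ around a mark contains marks of mass greater than $3\Omega/4$, stop. Otherwise choose such a ball and continue as follows.

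On each guide, divide the owned pieces, in order, into runs of mass at most $2\theta\Omega$, all but the last of mass at least $\theta\Omega$. These runs are the same in all rounds. The *group* of a run is the union of all pieces from its first piece to just before the next run, or to the end. Groups are connected. There are at most $g$ of them, and a vertex lies in at most $2k$.

For every run with a mark in the ball, choose one such mark. Unless it is at the center, join it to the center by a cheapest chain. At least one chain is used, since $2k$ runs have mass at most $\Omega/4$. The union $Y$ of these chains is the *connector* of the round. It is connected and has $d(Y)+y(Y)\le g\beta$. It meets the groups of runs whose total mass exceeds $3\Omega/4$. Double $y$ on $Y$.

(The process stops). Suppose that it produces $J$ connectors. A vertex has $y(v)\le g\beta$ whenever it enters a connector. So it lies in at most $\lfloor\log_2(gn)\rfloor+1$ of them.

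Let $E^*$ be the union of $\partial S$ and the boundaries of all groups and connectors. Outside $\partial S$, a group boundary consists of cuts at the starts of owned pieces. Hence

$$w(E^*)\le C+\eta\Omega+Jg\beta\le C+2\eta\Omega.$$

Contract all edges outside $E^*$ to obtain a graph $H$. For every owned piece and every vertex $v$ in it, give $v$ the weight of its edges in $\partial S$. Dividing by $\Omega$ gives a probability measure $\mu$ on $V(H)$.

Any $K$ vertices of $H$ avoid some connector. They meet at most $2kK$ groups, whose runs have mass at most $4kK\theta\Omega=\Omega/4$. That connector and the intact groups meeting it form a connected set of measure greater than $1/2$. Thus $\mu$ is $K$-linked.

Inside the images of $S$ and $T$, take a minimal forest connecting the ends of every guide and containing all terminals. It has at most $4k$ vertices that are terminals or have degree at least $3$. Removing them leaves at most $4k$ paths. These paths and the removed vertices form a linkage with at most $8k$ paths.

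By Theorem 4.1, an equivalent linkage misses measure at least $\delta$. Give each new path the color of the path it replaces. With the forest edges at the removed vertices, this satisfies all demands. Give all missed vertices one random color.

Each guide counts an edge of $\partial S$ at most once in $\mu$. So the edges of $\partial S$ with a missed end weigh at least $\delta\Omega/(2k)$. Each becomes monochromatic with probability at least $1/2$. The resulting feasible coloring of $G$ has expected cost at most

$$C+2\eta\Omega-\frac{\delta\Omega}{4k}<C,$$

a contradiction.

(The separator). Consider the round in which the process stops. The ordered pairs of marks at distance greater than $\beta$ have total product mass at least $\Omega^2/4$. By Lemma 5.8 and averaging, there is a set $A$ such that both the marks in $A$ and the marks farther than $\beta'$ from $A$ have mass at least $\Omega/O(\log^2n)$.

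Let $\sigma(v)$ be the least price of a chain from a vertex of $A$ to $v$. For $0\le z<\beta'$ put

$$L_z=\{v:\ \sigma(v)>z,\text{ and either }v\in A\text{ or }\sigma(u)\le z\text{ for a neighbor }u\text{ of }v\}.$$

Every component of $G-L_z$ lies in $\{\sigma\le z\}$ or in $\{\sigma>z\}\setminus A$. So it misses one of the two families of marks. Hence (b) holds whenever $\Sigma\supseteq L_z\cap Z$.

Call $a\in V$ a *top* if the tree edge above it is in $F$. We have $y(V)\le\beta+Jg\beta\le\Omega$. By (2) and Lemma 5.7, $w(F)\le5\Omega$. So the sets $V_a$ of the tops have total price at most $5\alpha\Omega$.

If $V_a$ meets $L_z$, then $\sigma$ is at most $z$ plus the price of $V_a$ throughout $V_a$. So the values $z$ for which $V_a$ meets $L_z$ lie in an interval of length at most that price. We can therefore choose $z$ such that the set $P$ of tops $a$ with $V_a\cap L_z\ne\emptyset$ satisfies

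$$|P|\le5\alpha\Omega/\beta'.$$

This bound is polylogarithmic and independent of $p$.

For $v\in L_z$, the lowest top on the path from $v$ to the root is also the lowest member of $P$ on that path. Take the tree path from $v$ up to this top. It uses no edge of $F$, so membership in $\Delta$, $M_S$ and $M_T$ is constant along it. Let $\Sigma$ consist of the vertices of $Z$ on these paths or on the fringe.

To verify (a), enlarge the old portals by the portions of the fringe attached to them. Any other task vertex in $\Sigma$ lies in a middle, and hence on a tree path whose top is in $M_S$ or $M_T$. The union of the paths with that top is connected, has one true color, and avoids $Z\setminus\Sigma$. Thus at most $|P|$ new portals are needed.

(The description). Give $\beta$, the index of the tree in each round, and the at most $g+1$ vertices defining each connector. With fixed tie-breaking, these determine all values of $y$ and the final metric. Then give the index of $A$, one of the at most $n+1$ possible sets $L_z$, and $P$. Together with the fringe, these determine $\Sigma$.

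Finally give the description of $S_0$ and, for each top in $P$, whether it belongs to $\Delta$. These determine the true colors on the tree paths, and $S_0$ is true on the fringe. ∎

### 5.3 Complexity Results

**Theorem 5.10** (Exact solution) *There is an absolute constant $c$ such that, for each fixed $k$, $k$-Colored Cut with positive integer weights of sum $W\ge2$ can be solved deterministically in time $2^{O((\log W)^c)}$. The hidden factor depends on $k$.*

**Proof.** We define a recursive procedure. It receives a set $Z$, colors for the neighbors of $Z$, and a list of pairs of these neighbors. A coloring of $Z$ is *acceptable* if each pair is joined by a monochromatic path with interior in $Z$. Its cost is the weight of the bichromatic edges incident with $Z$.

At depth $i$, put $p=2k+iq$. The procedure generates candidates in two ways.

1. It tries all descriptions of a default coloring in Lemma 5.7.
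2. If $i\le q\ln(2kW)$, it tries all descriptions of a colored set $\Sigma$ in Lemma 5.9. For each, it tries all lists of at most $p+q$ pairs, each pair assigned to a component of $G[Z\setminus\Sigma]$. It solves the components recursively and combines the results.

Malformed guesses are skipped. The procedure returns its cheapest acceptable candidate, if there is one.

Suppose that a call at depth $i$ receives a $p$-region of mass at most $2kW(1-1/q)^i$, the true colors of its neighbors, and the ends of its tasks. We claim that it returns the true coloring.

That coloring is acceptable. By condition 2 and uniqueness of the optimum, it is cheaper than every other acceptable coloring. So it suffices that it is generated. If the mass is zero, there are no zones, and Lemma 5.7 generates it. Otherwise the mass is at least $1$, so step 2 is performed. For the guess supplied by Lemma 5.9, all recursive calls return true colorings, by downward induction on $i$. This proves the claim.

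Initially, let $Z$ be the set of non-terminals, and give the terminals their demanded colors. Split the guides at terminals and keep a spanning forest of the resulting tasks. This gives a $2k$-region of mass at most $2kW$. We therefore try all lists of at most $2k$ pairs of terminals, and return the cheapest result satisfying the demands. If there is none, the instance is infeasible.

The depth and $p$ are polylogarithmic. Each call tries $2^{\mathrm{polylog}}$ guesses and makes at most $n$ recursive calls for each. The time bound follows. ∎

**Theorem 5.11** (Approximation) *For fixed $k$, arbitrary positive rational weights and $0<\varepsilon\le1$, $k$-Colored Cut can be approximated within $1+\varepsilon$ in time $2^{O((\log(n/\varepsilon))^c)}$ times a polynomial in the input length.*

**Proof.** Let $m=|E|$, and guess the largest weight $w^*$ in an optimal cut. Cap all weights at $3mw^*$ and round them up to multiples of $\varepsilon w^*/m$. After scaling, Theorem 5.10 applies with $W=(n/\varepsilon)^{O(1)}$. The cut found has rounded weight at most $C+\varepsilon w^*<3mw^*$. So it contains no capped edge, and its original weight is at most $(1+\varepsilon)C$. ∎

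**Theorem 5.12** (Classification) *Fix a pattern.*

1. *If it is two-sided and the penalties are polynomially bounded positive integers, then an optimal explanation can be computed in quasi-polynomial time whenever one exists. Consistency, optimality, relevance and necessity can be decided in the same time.*
2. *Otherwise, computing an optimal explanation is NP-hard, even with unit penalties.*

**Proof.** (Algorithm). Consider the components left by an explanation. Identifying variables in the same component gives a loop-free quotient of the conflict graph, which is bipartite. So the components can be 2-colored such that every negative observation joins different colors. The bichromatic edges form an explanation contained in the given one.

It thus suffices to try every coloring of the variables that agrees on positive observations and differs on negative ones. For each, solve Colored Cut with one demand per variable and one per positive observation. This also decides consistency and optimality.

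For relevance of $down(e)$, double all penalties and subtract $1$ from that of $e$. For necessity, double them and add $1$ instead. In both cases the answer is yes exactly when the new optimum is odd.

(Hardness). Take a loop-free, non-bipartite quotient of the conflict graph. Identify nonadjacent vertices until a complete graph remains. It has $r\ge3$ vertices. Substitute $r$ distinct machines for them. The positive observations become trivial, and the negative ones require these machines to be pairwise disconnected. This is Multiterminal Cut, which is NP-hard with unit weights for every fixed $r\ge3$ [6]. ∎

## 6 Further Examples

**Example 6.1 (Two-Sets Cut-Uncut).** Given terminal sets $A$ and $B$, demand paths of color $0$ from one vertex of $A$ to every vertex of $A$. Do the same for $B$ with color $1$. Theorems 5.10 and 5.11 apply whenever $|A|+|B|$ is fixed.

**Example 6.2 (Minimal cuts through prescribed links).** Suppose that we want a cheapest inclusion-minimal cut containing $t\ge1$ given edges, with $t$ fixed. Try all ways of giving the two ends of each edge different colors, and apply Example 6.1. In an optimal coloring, every monochromatic component contains a terminal, since otherwise it could be recolored at a gain. Both sides are therefore connected, and the cut is minimal. Network Diversion [3] is the case $t=2$, after adding an edge between the source and the target.

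**Example 6.3 (The two-sided patterns).** Suppose that the conflict graph has at least one edge and no loop, and discard its isolated vertices. The pattern is two-sided exactly when what remains is complete bipartite or consists of two disjoint edges.

These graphs have only bipartite loop-free quotients. Any other bipartite graph contains an induced path on four vertices, an induced matching of three edges, or an induced disjoint union of an edge and a two-edge path. In each case, identifying nonadjacent vertices creates a triangle.

## 7 Conclusion

For a fixed two-sided pattern and polynomially bounded penalties, the diagnosis of link failures takes quasi-polynomial time. All other fixed patterns are NP-hard. Thus, unless NP has quasi-polynomial time algorithms, the only source of strong NP-hardness under a fixed number of observations is the need to separate three groups of machines from one another.

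The algorithm is not practical, since its constants come from graph minor theory. We have not obtained polynomial time, and for penalties written in binary we obtain only an approximation scheme. By the W[1]-hardness result of [2], a polynomial algorithm would need an exponent that grows with the number of terminals, unless FPT = W[1].
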